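\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,mathtools,geometry,hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\Z}{\mathcal{Z}}
\newcommand{\Loss}{\mathcal{L}}
\newcommand{\Res}{\mathcal{R}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\hX}{\widehat X}
\newcommand{\hY}{\widehat Y}
\newcommand{\hZ}{\widehat Z}
\newcommand{\eps}{\varepsilon}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]
\newtheorem{example}{Example}[section]

\begin{document}
\title{Spurious limits and a reliable loss for strongly coupled\\ backward stochastic Volterra integral equations}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
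We analyze, in continuous time, the loss of the deep solver for backward stochastic Volterra integral equations (BSVIEs). We consider the coupled systems that arise in time-inconsistent control with additive non-degenerate noise and quadratic control cost. First, we show that the mean-square loss does not identify the solution. A smooth solution of the problem whose running cost is changed by a function $r$ is a limit of approximations with vanishing loss if and only if $r\ge0$. The same failure affects the deep BSDE method, including for linear-quadratic problems. Second, we show that differentiating the mismatch in the evaluation time repairs the loss. Suppose that the control acts in all directions and that a smooth solution with suitable derivative bounds exists. Then the differentiated loss, once below a fixed threshold, bounds the mean-square error linearly. The constants do not depend on the networks, and depend on the dimension only through the assumed bounds. No weak coupling, monotonicity or short horizon is required. The square in this loss cannot be replaced by any power below $3/2$.
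\end{abstract}

\section{Introduction}
Deep solvers for backward equations are used where no reference solution is available, so their loss is usually the only evidence of accuracy. For a coupled system this evidence is questionable. The networks steer the forward process, and therefore choose the states at which they are tested.

Consider a decision maker who controls $\mathrm dX_s=(b(s,X_s)+Ba_s)\dd s+\mathrm dW_s$ and, at time $t$, evaluates the cost
\[
\E\Big[g(t,X_T)+\int_t^T\Big(\tfrac12D(t,s)|a_s|^2+F(t,s,X_s)\Big)\mathrm ds\,\Big|\,\F_t\Big].
\]
The dependence on $t$ makes the problem time-inconsistent. Following Wang and Yong \cite{WY}, an equilibrium control is $a_s=-B^\top Z_{s,s}$, where
\begin{equation}\label{eq:system}
\begin{dcases}
X_t=x_0+\int_0^t\big(b(s,X_s)-BB^\top Z_{s,s}\big)\dd s+W_t,\\
Y_t=g(t,X_T)+\int_t^T\Big(\tfrac12D(t,s)|B^\top Z_{s,s}|^2+F(t,s,X_s)\Big)\mathrm ds-\int_t^TZ_{t,s}^\top\dd W_s.
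\end{dcases}
\end{equation}
This is a forward stochastic differential equation (FSDE) coupled with a BSVIE. The coupling is strong when $B$ or $T$ is large. If the costs do not depend on $t$, then \eqref{eq:system} is the forward-backward SDE (FBSDE) of a classical control problem.

The solver of Gnoatto, Garc\'ia Trillos and Andersson \cite{GGA} replaces $Y$ and $Z$ by neural networks and simulates the first line of \eqref{eq:system}. It records the mismatch $m(t)$ between the two sides of the second line, and minimizes $\E\int_0^T|m(t)|^2\dd t$. The deep BSDE method \cite{HJE} uses only $\E|m(0)|^2$. Two examples will serve as test cases.

\begin{example}[Linear-quadratic control]\label{ex:LQ}
In dimension one, let $b=g=0$, $B=D=1$ and $F=\frac12\lambda^2x^2$ with $\lambda\ge0$. Then $Y_t=V_\lambda(t,X_t)$, where
\[
V_\lambda(t,x)=\tfrac12\lambda\tanh\big(\lambda(T-t)\big)x^2+\tfrac12\log\cosh\big(\lambda(T-t)\big).
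\]
Suppose the solver is run with the parameter $\lambda_0$. We shall see that its loss can tend to zero while $X$ and $Y$ converge to the solution for the parameter $\lambda$, precisely when $\lambda\ge\lambda_0$.
\end{example}

\begin{example}[Hyperbolic discounting]\label{ex:hyp}
Let $D(t,s)=(1+s-t)^{-1}$, $F=D(t,s)F_0(x)$ and $g=D(t,T)g_0(x)$, where $b$, $F_0$, $g_0$ and all their derivatives are bounded. For classical control problems, adding the cost to the loss excludes wrong solutions \cite{AAO}. That remedy does not apply here, because an equilibrium does not in general minimize the cost.
\end{example}

A posteriori estimates for coupled FBSDEs have been proved under weak coupling or monotonicity conditions \cite{HL,RSZ,NHO,CLX}. A deep BSDE method for a class of strongly coupled FBSDEs is studied in \cite{BF}. Andersson, Andersson and Oosterlee \cite{AAO,AAO2} observed numerically that the original method can fail on strongly coupled control problems. For BSVIEs, the error analyses in \cite{GGA,AP} concern decoupled equations. Since the BSVIE loss tests the equation at every evaluation time, it might be more robust than the deep BSDE loss. Whether it is was left open in \cite{GGA}.

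We prove two main results, both in continuous time.
\begin{enumerate}
\item The failure carries over, and we determine which modified costs it admits. A smooth solution of \eqref{eq:system} with $F$ replaced by $F+Dr$ is a limit of approximations with vanishing loss if and only if $r\ge0$ (Theorem~\ref{thm:spurious}). This holds for every $B\ne0$ and every $T$.
\item The loss $\E\int_0^T|m'(t)|^2\dd t$ is reliable. For invertible $B$, and under the bounds on the true solution in Assumption~\ref{ass:2}, a sufficiently small value of this loss bounds the mean-square error linearly (Theorem~\ref{thm:main}). The approximations must satisfy two constraints that can be built into the architecture. No bound on their size or on their derivatives enters the constants.
\end{enumerate}
In the second result the loss is still evaluated only along the paths that the networks generate. We do not assume that these paths explore the region visited by the true solution. This is part of the conclusion, and it depends on the norm: the estimate fails for $\E\int_0^T|m'(t)|^p\dd t$ when $p<3/2$ (Theorem~\ref{thm:p}).

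Section~\ref{sec:prelim} gives the assumptions and Section~\ref{sec:var} defines the losses. The spurious limits are constructed in Section~\ref{sec:spurious}, and the error estimate is proved in Section~\ref{sec:error}. Section~\ref{sec:scope} treats smaller exponents and compares our arguments with earlier work.

\section{Preliminaries}\label{sec:prelim}
Let $T>0$ and $x_0\in\R^d$, and let $W$ be a $d$-dimensional Brownian motion with augmented filtration $(\F_t)$. A constant invertible diffusion matrix reduces to the identity by a linear change of the state. Put $\Delta[0,T]^2=\{(t,s):0\le t\le s\le T\}$. The symbols $\nabla$ and $\Delta_x$ act on the state variable, and matrices carry the operator norm. We call a function \emph{regular} if it is smooth and if it and each of its partial derivatives grow at most polynomially in $x$, uniformly in the time variables.

\begin{assumption}\label{ass:1}
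The matrix $B\in\R^{d\times d}$ is nonzero. The functions $b$, $F$, $g$ are regular, and $\nabla b$, $\nabla^2F$, $\nabla^2g$ are bounded. The kernel $D$ is smooth and positive on $\Delta[0,T]^2$, with $D(s,s)=1$.
\end{assumption}

Write $K=BB^\top$. A \emph{potential} is a regular function $v\colon\Delta[0,T]^2\times\R^d\to\R$ with $\nabla^2v$ bounded and $v(t,T,x)=g(t,x)$. Its residual is
\begin{equation}\label{eq:res}
\Res[v]=\partial_sv+\tfrac12\Delta_xv+(b-Kz)\cdot\nabla v+\tfrac12D|B^\top z|^2+F,\qquad z(s,x)=\nabla v(s,s,x).
\end{equation}
The equilibrium HJB equation is $\Res[u]=0$. Given a solution $u$, set
\[
V(s,x)=u(s,s,x),\qquad\beta=b-K\nabla V,\qquad\Theta(t,s,x)=B^\top\big(\nabla u(t,s,x)-D(t,s)\nabla V(s,x)\big).
\]
By It\^o's formula, a solution of \eqref{eq:system} is then given by
\begin{equation}\label{eq:true}
\mathrm dX_s=\beta(s,X_s)\dd s+\mathrm dW_s,\quad X_0=x_0,\qquad Y_t=V(t,X_t),\qquad Z_{t,s}=\nabla u(t,s,X_s).
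\end{equation}
The field $\Theta$ measures the time inconsistency. It vanishes for $t=s$. The next assumption is used only for the error estimate.

\begin{assumption}\label{ass:2}
The matrix $B$ is invertible and there is a potential $u$ with $\Res[u]=0$. A constant $M$ bounds $T$, $|B|$, $|B^{-1}|$, $D$, $1/D$, $|\partial_tD|$, $|\nabla b|$, $|\nabla^2u|$ and $|\partial_t\Theta|$.
\end{assumption}

\begin{remark}
Let $B$ be invertible. Assumption~\ref{ass:2} holds for classical convex linear-quadratic problems, where $\Theta=0$. It also holds for every $D$ and $T$ when $b$, $F$, $g$ and all their derivatives are bounded, as in Example~\ref{ex:hyp}.

To see the latter, restrict the control to $|a|\le n$. With smooth bounded data, a compact control set and a unique Lipschitz minimizer of the Hamiltonian, the uniformly elliptic equilibrium equation has a bounded classical solution $u$, and each $\partial_t^ju$ is bounded in the parabolic space $C^{2+\alpha}$ \cite[Theorem 2.1]{LMW}. Its diagonal satisfies
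\[
\partial_sV+\tfrac12\Delta_xV+b\cdot\nabla V+\min_{|a|\le n}\big(Ba\cdot\nabla V+\tfrac12|a|^2\big)+F(s,s,x)=\partial_tu(s,s,x).
\]
The Feynman--Kac formulas for $u$ and $\partial_tu$ give $V\ge-C$ and $|\partial_tu(s,s,x)|\le C(1+|V|)$, with $C$ independent of $n$. The minimum lies between $-C|\nabla V|^2$ and $0$. Hence the maximum principle bounds $V$, and the gradient estimate for bounded solutions of equations with quadratic growth \cite[Chapter V]{LSU} bounds $\nabla V$, uniformly in $n$. The restriction is thus inactive for large $n$. Repeated Schauder estimates bound all derivatives of $u$.
\end{remark}

\section{Variational formulations}\label{sec:var}
\subsection{The mean-square loss}
A pair of regular functions $\Y\colon[0,T]\times\R^d\to\R$ and $\Z\colon\Delta[0,T]^2\times\R^d\to\R^d$ is \emph{admissible} if $\nabla^2\Y$ is bounded and
\begin{equation}\label{eq:adm}
\Y(T,x)=g(T,x),\qquad\Z(s,s,x)=\nabla\Y(s,x).
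\end{equation}
For instance, if $\mathcal N_1$ and $\mathcal N_2$ are $\tanh$ networks with arbitrary weights, then $\Y=g(T,x)+(T-s)\mathcal N_1(s,x)$ and $\Z=\nabla\Y(s,x)+(s-t)\mathcal N_2(t,s,x)$ form an admissible pair. Such a pair generates the processes
\[
\mathrm d\hX_s=(b-K\nabla\Y)(s,\hX_s)\dd s+\mathrm dW_s,\quad\hX_0=x_0,\qquad\hY_t=\Y(t,\hX_t),\qquad\hZ_{t,s}=\Z(t,s,\hX_s).
\]
The drift is Lipschitz, so all moments are finite. With $\widehat f(t,s)=\frac12D(t,s)|B^\top\hZ_{s,s}|^2+F(t,s,\hX_s)$, the mismatch and the loss of \cite{GGA} are
\begin{equation}\label{eq:m}
m(t)=\hY_t-\int_t^T\widehat f(t,s)\dd s+\int_t^T\hZ_{t,s}^\top\dd W_s-g(t,\hX_T),\qquad\Loss_0=\E\int_0^T|m(t)|^2\dd t.
\end{equation}
Every potential $v$ induces the admissible pair $\Y(s,x)=v(s,s,x)$, $\Z=\nabla v$. For this pair, It\^o's formula gives
\begin{equation}\label{eq:mres}
m(t)=-\int_t^T\Res[v](t,s,\hX_s)\dd s.
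\end{equation}

\subsection{The differentiated loss}
\begin{lemma}\label{lem:deriv}
For every admissible pair, $m(t)=-\int_t^Tm'(s)\dd s$, where
\begin{align*}
m'(t)={}&\big(\partial_t\Y+\tfrac12\Delta_x\Y+(b-K\nabla\Y)\cdot\nabla\Y\big)(t,\hX_t)+\widehat f(t,t)\\
&-\int_t^T\partial_t\widehat f(t,s)\dd s+\int_t^T\partial_t\Z(t,s,\hX_s)^\top\dd W_s-\partial_tg(t,\hX_T).
\end{align*}
\end{lemma}
\begin{proof}
Apply It\^o's formula to $\hY$ on $[t,T]$. Write $\Z(t,s,x)=\Z(s,s,x)-\int_t^s\partial_t\Z(t',s,x)\dd t'$, expand $\widehat f$ and $g$ in the same way, and use the ordinary and stochastic Fubini theorems. By \eqref{eq:adm}, the terminal values cancel, and so do the two stochastic integrals of $\nabla\Y$.
\end{proof}

We may therefore define
\[
\Loss_1=\E\int_0^T|m'(t)|^2\dd t,\qquad\Loss_{\mathrm{var}}=\E\Big[\Big(\int_0^T|m'(t)|\dd t\Big)^2\Big].
\]
All three losses vanish at the pair induced by a solution $u$, and
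\[
T^{-1}\Loss_0\le\E\sup_t|m(t)|^2\le\Loss_{\mathrm{var}}\le T\Loss_1.
\]

\section{Spurious limits of the mean-square loss}\label{sec:spurious}
Let $r\colon[0,T]\times\R^d\to\R$ be regular. A potential $\bar u$ with $\Res[\bar u]=-Dr$ solves the equilibrium equation for the running cost $F+Dr$. We denote by $\bar V,\bar\beta,\bar X,\bar Y,\bar Z$ the objects associated with $\bar u$ as in \eqref{eq:true}. The losses always refer to the original cost $F$.

\begin{theorem}\label{thm:spurious}
Let Assumption~\ref{ass:1} hold and let $\bar u$ be a potential with $\Res[\bar u]=-Dr$. The following are equivalent.
\begin{enumerate}
\item[(i)] $r\ge0$ on $[0,T]\times\R^d$.
\item[(ii)] There is a sequence of admissible pairs along which $\Loss_0\to0$ and
\[
\E\sup_t|\hX_t-\bar X_t|^2+\E\int_0^T|\hY_t-\bar Y_t|^2\dd t\to0.
\]
\end{enumerate}
If (i) holds, the pairs can be induced by potentials, with $\hY_0=\bar Y_0$ and $\Loss_{\mathrm{var}}\to0$.
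\end{theorem}

In particular, if $\Res[u]=0$, the theorem applies to $\bar u=u+c\int_s^TD(t,s')\dd s'$ for each constant $c\ge0$. Thus every number above $Y_0$ is the initial value along some sequence with vanishing loss. When $D=1$ and $F,g,\bar u$ do not depend on $t$, the fields constructed below do not depend on $t$ either. They then also drive the deep BSDE loss $\E|m(0)|^2$ to zero. The claim in Example~\ref{ex:LQ} is the case $r=\frac12(\lambda^2-\lambda_0^2)x^2$.

The proof has three parts.
\begin{enumerate}
\item \textbf{A one-dimensional profile.} We find a feedback that spends a prescribed control cost and leaves almost no mismatch. It does so by avoiding a periodic set.
\item \textbf{Thin layers.} Rescaled copies of the profile imitate the cost $r$ while hardly moving the state.
\item \textbf{Necessity.} By convexity, passing to a limit can only add cost.
\end{enumerate}

Let $\phi(\tau,y)>0$ be smooth, with $\log\phi$ and its derivatives bounded. We associate with it a defect $\mu$ and a diffusion driven by a scalar Brownian motion $\widetilde W$:
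\begin{equation}\label{eq:model}
\mu=\frac{\partial_\tau\phi+\frac12\partial_y^2\phi}{\phi},\qquad\mathrm dy_\tau=\partial_y\log\phi(\tau,y_\tau)\dd\tau+\mathrm d\widetilde W_\tau.
\end{equation}
By Girsanov's theorem and It\^o's formula, the law of this diffusion on $[\tau_0,\tau]$ has the density
\begin{equation}\label{eq:girs}
\frac{\phi(\tau,y_\tau)}{\phi(\tau_0,y_{\tau_0})}\exp\Big(-\int_{\tau_0}^\tau\mu(\tau',y_{\tau'})\dd\tau'\Big)
\end{equation}
with respect to Brownian motion with the same starting point.

\begin{lemma}\label{lem:profile}
For every $\delta>0$ there are $\Lambda>0$ and a smooth positive function $\phi(\theta,\tau,y)$ on $[0,\frac14]\times\R\times\R$, $1$-periodic in $y$, with the following properties. It equals $1-\theta$ for $\tau\le-\Lambda$ and $1$ for $\tau\ge0$. For every $\theta$ and every starting point $y_{-\Lambda}$,
\[
\E\Big[\Big(\int_{-\Lambda}^0|\mu(\theta,\tau,y_\tau)|\dd\tau\Big)^2\Big]\le\delta^2.
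\]
\end{lemma}
The proof is given in Appendix~\ref{app}.

\begin{proof}[Proof of Theorem~\ref{thm:spurious}]
\emph{(i) implies (ii).} We look for potentials $v=\bar u+D(t,s)\omega(s,x)$, where $\omega$ and its derivatives are bounded and $\omega(T,\cdot)=0$. Expanding \eqref{eq:res} gives
\[
\Res[v]=D\,(\mathcal Q\omega-r)+\omega\,\partial_sD+(Db-K\nabla\bar u)\cdot\nabla\omega,\qquad
\mathcal Q\omega=\partial_s\omega+\tfrac12\Delta_x\omega-\tfrac12\nabla\omega\cdot K\nabla\omega.
\]
Differentiating \eqref{eq:mres}, we find constants $C_0$ and $k$, independent of $\omega$, such that
\begin{equation}\label{eq:var}
\int_0^T|m'|\dd t\le C_0\int_0^T\Big(|\mathcal Q\omega-r|+|\omega|+(1+|x|)^k|\nabla\omega|\Big)(s,\hX_s)\dd s.
\end{equation}

Fix a smooth $r_0\ge0$ with compact support in $x$, and a unit vector $e$ with $\kappa=e\cdot Ke>0$. Let $h=T/N$ and $t_i=ih$, and put
\[
\theta_i(x)=1-\exp\Big(-\kappa\int_{t_{i-1}}^{t_i}r_0(s,x)\dd s\Big),\qquad i=1,\dots,N.
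\]
For small $h$ we have $0\le\theta_i\le\frac14$. Take $\phi$ and $\Lambda$ from Lemma~\ref{lem:profile} with $\delta=h^2$. For $\eps\in(0,1)$ with $\Lambda\eps^2<h$, define
\[
\omega(s,x)=-\int_s^Tr_0(s',x)\dd s'-\frac1\kappa\sum_{i=1}^N\log\phi\Big(\theta_i(x),\frac{s-t_i}{\eps^2},\frac{e\cdot x}{\eps}\Big).
\]
Then $\omega(0,\cdot)=\omega(T,\cdot)=0$, so $v$ is a potential and $\hY_0=\bar Y_0$. Below, $C$ may depend on $r_0$, and $C_h$ also on $h$. Neither depends on $\eps$.

Call $I_i=[t_i-\Lambda\eps^2,t_i]$ the $i$-th layer. On $[t_{i-1},t_i]\setminus I_i$ we have $\omega=\int_{t_{i-1}}^sr_0\dd s'$, and therefore
\begin{equation}\label{eq:out}
|\omega|+|\nabla\omega|+|\mathcal Q\omega-r_0|\le Ch.
\end{equation}
On $I_i$, the terms of order $\eps^{-2}$ in $\mathcal Q\omega$ add up to $-\mu/(\kappa\eps^2)$, because $e\cdot Ke=\kappa$. Here $\mu$ has the same arguments as $\phi$. Thus, on $I_i$,
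\begin{equation}\label{eq:in}
|\omega|\le C_h,\qquad|\nabla\omega|+\Big|\mathcal Q\omega+\frac{\mu}{\kappa\eps^2}\Big|\le\frac{C_h}{\eps}.
\end{equation}
The drift of $\hX$ is $\bar\beta-K\nabla\omega$, and $\int_0^T\sup_x|\nabla\omega|\dd s\le Ch+C_h\eps$. Gr\"onwall's inequality gives, almost surely,
\begin{equation}\label{eq:close}
\sup_s|\hX_s-\bar X_s|\le Ch+C_h\eps.
\end{equation}

In the layer $I_i$, put $s=t_i+\eps^2\tau$ and $y^\eps_\tau=e\cdot\hX_s/\eps$. Then
\[
\mathrm dy^\eps_\tau=\big(\partial_y\log\phi(\theta_i(\hX_s),\tau,y^\eps_\tau)+n_\tau\big)\dd\tau+\mathrm d\widetilde W_\tau,\qquad|n_\tau|\le C_h\eps(1+|\hX_s|),
\]
where $\widetilde W$ is a Brownian motion independent of the past of the layer. By \eqref{eq:in}, the oscillation of $\hX$ over $I_i$ is at most $C_h\eps$ in $L^2(\P)$. Let $y$ solve \eqref{eq:model} with the same noise and starting point, and with $\theta$ frozen at the value of $\theta_i(\hX)$ at the start of the layer. The coefficients are Lipschitz, so $\|\sup_\tau|y_\tau^\eps-y_\tau|\|_{L^2}\le C_h\eps$. Since $\mu$ is Lipschitz too, Lemma~\ref{lem:profile}, applied conditionally on the past, yields
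\[
\Big\|\int_{I_i}\eps^{-2}|\mu|\dd s\Big\|_{L^2}\le h^2+C_h\eps.
\]
Summing over the $N$ layers and using \eqref{eq:var}--\eqref{eq:close}, we obtain
\[
\limsup_{h\to0}\,\limsup_{\eps\to0}\,\Loss_{\mathrm{var}}^{1/2}\le C_0\Big\|\int_0^T|r-r_0|(s,\bar X_s)\dd s\Big\|_{L^2}.
\]
In the same iterated limit, \eqref{eq:out}--\eqref{eq:close} give the convergence of $\hX$ and of $\hY=(\bar V+\omega)(\cdot,\hX)$. Finally, take for $r_0$ the product of $r$ and a cutoff equal to one on a large ball. The right-hand side is then arbitrarily small, and a diagonal sequence has all the stated properties.

\smallskip
\emph{(ii) implies (i).} Fix $t_0\in(0,T)$, a bounded $\F_{t_0}$-measurable $\xi\ge0$, and a smooth $\varphi\ge0$ with compact support in $(t_0,T)$. There is a continuous $\psi$ with $\varphi(s)=\int_{t_0}^sD(t,s)\psi(t)\dd t$, since differentiation turns this into a Volterra equation of the second kind. Put $\widehat a_s=-B^\top\hZ_{s,s}$ and $\bar a_s=-B^\top\bar Z_{s,s}$.

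Subtract the BSVIE for $\bar Y$ from \eqref{eq:m}, multiply by $\xi\psi(t)$, integrate over $[t_0,T]$ and take expectations. The stochastic integrals drop out. By (ii), the terms containing $m$, $\hY-\bar Y$, $F$ and $g$ tend to zero. Hence
\[
\E\Big[\xi\int_{t_0}^T\varphi(s)\Big(\tfrac12|\widehat a_s|^2-\tfrac12|\bar a_s|^2-r(s,\bar X_s)\Big)\mathrm ds\Big]\to0.
\]
By convexity, $\frac12|\widehat a_s|^2-\frac12|\bar a_s|^2\ge-\bar Z_{s,s}\cdot B(\widehat a_s-\bar a_s)$. The forward equations show that $U_s=\int_0^sB(\widehat a-\bar a)\dd s'$ satisfies $\E\sup_s|U_s|^2\to0$. As $\bar Z_{s,s}=\nabla\bar V(s,\bar X_s)$ is a fixed It\^o process with square-integrable coefficients,
\[
\int_{t_0}^T\varphi\,\bar Z_{s,s}\cdot\mathrm dU_s=-\int_{t_0}^TU_s\cdot\mathrm d\big(\varphi\,\bar Z_{s,s}\big)\to0\quad\text{in }L^1(\P).
\]
Therefore $\E[\xi\int\varphi\,r(s,\bar X_s)\dd s]\ge0$. Letting $\varphi$ concentrate at $t_0$ gives $r(t_0,\bar X_{t_0})\ge0$ almost surely. The law of $\bar X_{t_0}$ has full support and $r$ is continuous, so $r\ge0$.
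\end{proof}

\begin{remark}
The failure persists for the Euler scheme with ReLU networks of unrestricted size and exact expectations. For a fixed admissible pair, the discrete loss and processes converge to their continuous counterparts as the step tends to zero. For a fixed step, they are continuous under locally uniform convergence of the fields with a common polynomial bound. Compactly supported piecewise affine interpolants converge in this sense, and they are ReLU networks \cite{ABMM}. The theorem concerns what the loss can certify. It does not say which minimizing sequence an optimizer will follow.
\end{remark}

\section{Error analysis}\label{sec:error}
For an admissible pair and the solution \eqref{eq:true}, define
\begin{align*}
\mathrm{Err}={}&\E\sup_t|\hX_t-X_t|^2+\E\sup_t|\hY_t-V(t,\hX_t)|^2\\
&+\E\int_0^T|\hZ_{s,s}-Z_{s,s}|^2\dd s+\sup_t\E\int_t^T|\hZ_{t,s}-Z_{t,s}|^2\dd s.
\end{align*}
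The second term dominates $|\hY_0-Y_0|^2$. If in addition $|\nabla V|\le M$, then $V(t,\hX_t)$ may be replaced by $Y_t$ in the theorem below.

\begin{theorem}\label{thm:main}
Let Assumptions~\ref{ass:1} and~\ref{ass:2} hold. There are constants $\eps_0>0$ and $C<\infty$, depending only on $M$, such that every admissible pair with $\Loss_1\le\eps_0$ satisfies
\[
\mathrm{Err}\le C\,\Loss_1.
\]
In particular, every minimizing sequence of $\Loss_1$ converges to the solution in the sense that $\mathrm{Err}\to0$.
\end{theorem}

We have no uniform bound on the likelihood ratio between $X$ and $\hX$, so the argument is carried out under the law of $\hX$. It has four steps.
\begin{enumerate}
\item \textbf{Error equations.} The error $w=\Y-V$ solves a Hamilton--Jacobi equation with a source $S$. Along $\hX$, the drift of $\nabla w$ contains $\nabla S$ but no quadratic term.
\item \textbf{A reverse H\"older inequality.} The second moment of the energy of the control error is bounded in terms of its mean and the loss.
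\item \textbf{Integration by parts.} We move the derivative from $S$ onto the density of $\hX$. The resulting Fisher information is controlled by the same energy.
\item \textbf{A continuity argument.} While $w$ is bounded and the loss is small, $w$ can hardly move. Since it ends at zero, it cannot have been large.
\end{enumerate}
Throughout this section, $C$ denotes constants that depend only on $M$.

\subsection{The error equations}
Put $w=\Y-V$, $\zeta=\nabla w$ and $\gamma=-B^\top\zeta$. Thus $\gamma$ is the error in the control, the drift of $\hX$ is $\beta+B\gamma$, and $M^{-1}|\zeta|\le|\gamma|\le M|\zeta|$. Define
\[
S=\partial_tw+\tfrac12\Delta_xw+\beta\cdot\nabla w-\tfrac12|\gamma|^2.
\]
For such functions, a subscript $s$ denotes evaluation at $(s,\hX_s)$. We have $w_T=0$ and $\zeta_T=0$. For each vector $e$, It\^o's formula gives
\begin{align}
\mathrm dw_s&=\big(S_s-\tfrac12|\gamma_s|^2\big)\dd s+\zeta_s^\top\dd W_s,\label{eq:w}\\
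\mathrm d(e\cdot\zeta_s)&=\big(\partial_eS-\zeta\cdot\partial_e\beta\big)_s\dd s+(\nabla\partial_ew)_s^\top\dd W_s.\label{eq:zeta}
\end{align}
In \eqref{eq:zeta} we used the cancellation $\partial_e(\frac12|\gamma|^2)+B\gamma\cdot\nabla\partial_ew=0$. Applying It\^o's formula to $u(t,s,\hX_s)$ and inserting the result into \eqref{eq:m}, we get
\begin{equation}\label{eq:mw}
m(t)=w_t-\int_t^T\big(\Theta\cdot\gamma+\tfrac12D|\gamma|^2\big)\dd s+\int_t^T(\Z-\nabla u)^\top\dd W_s,
\end{equation}
with integrands evaluated at $(t,s,\hX_s)$. On the diagonal, $\Theta=0$, $D=1$ and $\Z-\nabla u=\zeta$. The computation of Lemma~\ref{lem:deriv}, combined with \eqref{eq:w}, therefore gives
\begin{equation}\label{eq:mprime}
m'(t)=S_t-\int_t^T\big(\partial_t\Theta\cdot\gamma+\tfrac12\partial_tD\,|\gamma|^2\big)\dd s+\int_t^T\partial_t(\Z-\nabla u)^\top\dd W_s.
\end{equation}

These identities also hold when $\hX$ is started from $x$ at time $t$. Writing $\E_{t,x}$ for the corresponding expectation, set
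\[
R(t,x)=\big|\E_{t,x}m'(t)\big|,\qquad L(t,x)=\E_{t,x}\int_t^TR_s^2\dd s,\qquad H(t,x)=\E_{t,x}\int_t^T|\gamma_s|^2\dd s.
\]
These functions are continuous and of polynomial growth. The processes $L_s$ and $H_s$ are nonnegative continuous supermartingales that vanish at $T$. The Markov property and Jensen's inequality give
\begin{equation}\label{eq:L0}
L(0,x_0)\le\Loss_1,\qquad|\E_{t,x}m(t)|\le\sqrt{TL(t,x)}.
\end{equation}
Take expectations in \eqref{eq:mprime} and \eqref{eq:mw}, and use $|\Theta|\le M^2$ and $D\ge1/M$. At every point $(t,x)$ we obtain
\begin{align}
|S|&\le R+C\big(\sqrt H+H\big),\label{eq:a}\\
|w|&\le C\big(\sqrt L+\sqrt H+H\big),\label{eq:b}\\
H&\le C\big(1+w^++\sqrt L\big).\label{eq:c}
\end{align}
Inequality \eqref{eq:c} is where convexity of the cost enters. The present value of $w$ and the loss bound the expected future energy, including the part spent on rare events.

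\subsection{A reverse H\"older inequality}
\begin{lemma}\label{lem:rev}
Let $A_t=\int_t^T|\gamma_s|^2\dd s$. Then $\E_{t,x}A_t^2\le C(H+H^2+L)(t,x)$.
\end{lemma}
\begin{proof}
Put
\[
\Xi=\sup_{s\in[t,T]}\Big(\int_t^s\zeta^\top\dd W-\tfrac14\int_t^s|\gamma|^2\dd s'\Big).
\]
Since $|\gamma|\ge|\zeta|/M$, the exponential supermartingale inequality gives $\P(\Xi>\lambda)\le\exp(-\lambda/(2M^2))$. By \eqref{eq:a} and \eqref{eq:c}, $|S|\le R+C(1+w^++\sqrt L)$. Hence \eqref{eq:w} implies
\[
w_s+\tfrac14\int_t^s|\gamma|^2\dd s'\le\Upsilon+C\int_t^sw^+\dd s',\qquad\Upsilon=|w_t|+\Xi+\int_t^T\big(R+C+C\sqrt L\big)\dd s'.
\]
Gr\"onwall's inequality gives $\sup_sw_s^+\le C\Upsilon$. Taking $s=T$, where $w$ vanishes, gives $A_t\le C\Upsilon$. Using $\E_{t,x}L_s\le L(t,x)$ and \eqref{eq:b}, we obtain
\begin{equation}\label{eq:crude}
\E_{t,x}A_t^2\le C(1+H^2+L)(t,x).
\end{equation}
This proves the lemma if $H(t,x)\ge1$. Otherwise let $\tau=\inf\{s\ge t:H_s=1\}\wedge T$, so that $\P(\tau<T)\le H(t,x)$. We have $A_t^2=2\int_t^\tau|\gamma_s|^2A_s\dd s+A_\tau^2$. Conditioning, and applying \eqref{eq:crude} at $\tau$, gives
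\[
\E_{t,x}A_t^2\le2\,\E_{t,x}\int_t^\tau|\gamma_s|^2H_s\dd s+C\,\E_{t,x}\big[\mathbf 1_{\tau<T}(1+L_\tau)\big]\le C(H+L)(t,x).\qedhere
\]
\end{proof}

\subsection{Integration by parts along the simulated paths}
The next estimate involves no derivative of the approximate drift.

\begin{lemma}\label{lem:ibp}
For every regular function $G(s,x)$, every unit vector $e$ and every $t<T$,
\[
\Big|\E_{t,x}\int_t^T(\partial_eG)_s\dd s\Big|^2\le C\big(1+H(t,x)\big)\int_t^T\frac{\E_{t,x}G_s^2}{\sqrt{s-t}}\dd s.
\]
\end{lemma}
\begin{proof}
Start $X$ and $\hX$ at $(t,x)$, and write $H=H(t,x)$. The drifts are smooth and Lipschitz in the state. For $s>t$ the two processes therefore have smooth positive densities $\rho(s,\cdot)$ and $\widehat\rho(s,\cdot)$. Let $q=\widehat\rho/\rho$. Girsanov's theorem and Jensen's inequality give the entropy bound
\begin{equation}\label{eq:ent}
\int(\widehat\rho\log q)(s,y)\dd y\le\tfrac12\E_{t,x}\int_t^s|B\gamma|^2\dd s'\le CH.
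\end{equation}
We estimate the two terms of $\partial_e\log\widehat\rho=\partial_e\log q+\partial_e\log\rho$ separately.

\emph{The first term.} Let $\chi\colon(0,\infty)\to[0,1]$ be smooth with compact support. Define $\Phi$ by $\Phi''(z)=\chi(z)/z$ and $\Phi(1)=\Phi'(1)=0$. Then $\Phi'$ is bounded and $0\le\Phi(z)\le z\log z-z+1$. Let $\mathcal Pf=\partial_sf-\frac12\Delta_xf+\operatorname{div}(\beta f)$. The Fokker--Planck equations read $\mathcal P\rho=0$ and $\mathcal P\widehat\rho=-\operatorname{div}(B\gamma\widehat\rho)$. By the chain rule,
\begin{align*}
\mathcal P\big(\Phi(q)\rho\big)+\operatorname{div}\big(\Phi'(q)B\gamma\widehat\rho\big)
&=\chi(q)\widehat\rho\,\big(B\gamma\cdot\nabla\log q-\tfrac12|\nabla\log q|^2\big)\\
&\le|B\gamma|^2\widehat\rho-\tfrac14\chi(q)|\nabla\log q|^2\widehat\rho.
\end{align*}
Integrate over $[t',T]\times\R^d$, with $t'>t$, against a spatial cutoff on a large ball. The terms containing derivatives of the cutoff vanish as the ball grows, because $\Phi(q)\rho\le C_\chi(\rho+\widehat\rho)$ and the drifts grow at most linearly. The boundary term at $T$ has a favorable sign, and the one at $t'$ is bounded by \eqref{eq:ent}. Letting $\chi\uparrow1$ and $t'\downarrow t$, we find
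\begin{equation}\label{eq:fisher}
\E_{t,x}\int_t^T|\nabla\log q(s,\hX_s)|^2\dd s\le CH.
\end{equation}

\emph{The second term.} Fix $s>t$. Apply Girsanov's theorem to the shifted path $X_{s'}+\eps\frac{s'-t}{s-t}e$, $s'\in[t,s]$, and differentiate at $\eps=0$. As in \cite{Wang}, for smooth compactly supported $\varphi$ this gives
\[
\E\,\partial_e\varphi(X_s)=\E[\varphi(X_s)I],\qquad I=\frac1{s-t}\int_t^s\big(e-(s'-t)\partial_e\beta(s',X_{s'})\big)^\top\dd W_{s'}.
\]
Thus $\partial_e\log\rho(s,X_s)=-\E[I\,|\,X_s]$. The quadratic variation of $I$ is at most $\sigma^2=C/(s-t)$, so $\E\exp(I^2/(4\sigma^2))\le\sqrt2$. By Jensen's inequality, the same bound holds with $\partial_e\log\rho(s,X_s)$ in place of $I$. Now use the entropy inequality $\int f\widehat\rho\le\int\widehat\rho\log q+\log\int\exp(f)\rho$ with $f=|\partial_e\log\rho|^2/(4\sigma^2)$. Together with \eqref{eq:ent}, it gives
\begin{equation}\label{eq:score}
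\E_{t,x}|\partial_e\log\rho(s,\hX_s)|^2\le\frac{C(1+H)}{s-t}.
\end{equation}

By \eqref{eq:fisher} and \eqref{eq:score}, $\partial_e\log\widehat\rho\in L^2(\widehat\rho)$ for almost every $s$. For such $s$ we have $\int\widehat\rho\,\partial_eG=-\int\widehat\rho\,G\,\partial_e\log\widehat\rho$. Consequently
\[
\Big|\E_{t,x}\int_t^T(\partial_eG)_s\dd s\Big|\le C\sqrt H\Big(\int_t^T\E_{t,x}G_s^2\dd s\Big)^{1/2}+C\sqrt{1+H}\int_t^T\Big(\frac{\E_{t,x}G_s^2}{s-t}\Big)^{1/2}\mathrm ds.
\]
The Cauchy--Schwarz inequality for the finite measure $(s-t)^{-1/2}\dd s$ completes the proof.
\end{proof}

Define $L^*(t,x)=\int_t^T(s-t)^{-1/2}\,\E_{t,x}R_s^2\dd s$. Then $L\le\sqrt T\,L^*$, and by Fubini's theorem
\begin{equation}\label{eq:Lstar}
\E_{t,x}\int_t^TL^*_s\dd s\le2\sqrt T\,L(t,x).
\end{equation}

\begin{lemma}\label{lem:grad}
At every point, $|\zeta|^2\le C(1+H)^2(H+L^*)$.
\end{lemma}
\begin{proof}
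Take expectations in \eqref{eq:zeta}, apply Lemma~\ref{lem:ibp} with $G=S$, and maximize over $e$. Since $|\nabla\beta|\le C$, at the point $(t,x)$ we get
\[
|\zeta|^2\le CH+C(1+H)\int_t^T\frac{\E_{t,x}S_s^2}{\sqrt{s-t}}\dd s.
\]
We have $\E_{t,x}H_s\le H$ and, by Jensen's inequality, $\E_{t,x}H_s^2\le\E_{t,x}A_t^2$. Thus \eqref{eq:a} and Lemma~\ref{lem:rev} give $\E_{t,x}S_s^2\le2\,\E_{t,x}R_s^2+C(H+H^2+L)$. Inserting this bound proves the claim.
\end{proof}

\subsection{Conclusion of the proof}
\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let
\[
J(t,x)=L(t,x)+\E_{t,x}\int_t^T(H_s\wedge1)\dd s,
\]
so that $J_s$ is a nonnegative continuous supermartingale. We first show that
\begin{equation}\label{eq:key}
H\wedge1\le CJ\quad\text{on }[0,T]\times\R^d.
\end{equation}
Fix $(t,x)$. We may assume that $J(t,x)<1$.

\smallskip
\noindent\textbf{Case I} ($|w(t,x)|\le1$). Let $\tau=\inf\{s\ge t:|w_s|\ge2\text{ or }L_s\ge1\}\wedge T$. On $[t,\tau]$, inequality \eqref{eq:c} gives $H_s\le C$, and hence $H_s\le C(H_s\wedge1)$. By Lemma~\ref{lem:grad}, \eqref{eq:a} and \eqref{eq:Lstar},
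\begin{equation}\label{eq:stop}
\E_{t,x}\int_t^\tau\big(|\zeta_s|^2+S_s^2\big)\dd s\le CJ(t,x).
\end{equation}
The probability that $L_s$ reaches $1$ is at most $L(t,x)$. If $|w_\tau|=2$, then by \eqref{eq:w} at least one of
\[
\int_t^\tau|S_s|\dd s,\qquad\tfrac12\int_t^\tau|\gamma_s|^2\dd s,\qquad\Big|\int_t^\tau\zeta_s^\top\dd W_s\Big|
\]
is at least $1/3$. By \eqref{eq:stop} and the inequalities of Markov and Chebyshev, this has probability at most $CJ(t,x)$. Thus $\P(\tau<T)\le CJ(t,x)$, and
\[
H(t,x)=\E_{t,x}\int_t^\tau|\gamma_s|^2\dd s+\E_{t,x}\big[H_\tau\mathbf 1_{\tau<T}\big]\le CJ(t,x).
\]
This proves \eqref{eq:key} in Case I. By \eqref{eq:b}, it also gives $|w(t,x)|\le C\sqrt{J(t,x)}$. Hence there is $\delta\in(0,1]$, depending only on $M$, such that $J\ge\delta$ at every point where $|w|=1$.

\smallskip
\noindent\textbf{Case II} ($|w(t,x)|>1$). The process $w_s$ is continuous and $w_T=0$. So the first time $\tau$ at which $|w_\tau|=1$ is almost surely smaller than $T$. Optional stopping gives $J(t,x)\ge\E_{t,x}J_\tau\ge\delta$, and \eqref{eq:key} follows.

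\smallskip
Now start $\hX$ at $(0,x_0)$. By \eqref{eq:key} and \eqref{eq:L0},
\[
\E[H_t\wedge1]\le C\Loss_1+C\int_t^T\E[H_s\wedge1]\dd s.
\]
Gr\"onwall's inequality yields $H(0,x_0)\wedge1\le C\Loss_1$. Choose $\eps_0$ with $C\eps_0<1$. Then $H(0,x_0)\le C\Loss_1<1$, and Lemma~\ref{lem:rev} gives
\begin{equation}\label{eq:A}
\E A_0+\E A_0^2\le C\Loss_1.
\end{equation}

It remains to bound the four terms of $\mathrm{Err}$. Since $\beta$ is Lipschitz, $\sup_t|\hX_t-X_t|^2\le CA_0$. Next, \eqref{eq:mw} gives
\[
|w_t|\le\E\Big[\int_0^T|m'(s)|\dd s+C\sqrt{A_0}+CA_0\,\Big|\,\F_t\Big],
\]
so Doob's inequality and \eqref{eq:A} bound $\E\sup_t|w_t|^2$ by $C\Loss_1$. On the diagonal, $|\hZ_{s,s}-Z_{s,s}|\le|\zeta_s|+M|\hX_s-X_s|$. Finally, It\^o's isometry in \eqref{eq:mw} gives
\[
\E\int_t^T|\Z-\nabla u|^2(t,s,\hX_s)\dd s\le C\,\E\big[|m(t)|^2+|w_t|^2+A_0+A_0^2\big]\le C\Loss_1,
\]
and $|\nabla u(t,s,\hX_s)-Z_{t,s}|\le M|\hX_s-X_s|$. These estimates together prove the theorem.
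\end{proof}

\section{Scope of the results}\label{sec:scope}
\subsection{Smaller exponents}
Theorem~\ref{thm:spurious} shows that the total variation of $m$ does not control the error. Some higher powers of $m'$ do not control it either, even for the simplest problem.

\begin{theorem}\label{thm:p}
Let $d=1$, $T=x_0=B=D=1$ and $b=F=g=0$, so that $Y=0$. For every $p\in[1,3/2)$ there is a sequence of admissible pairs with $\E\int_0^1|m'|^p\dd t\to0$ and $\hY_0=-\log\operatorname{erf}(1/\sqrt2)>0$.
\end{theorem}
\begin{proof}
We approximate Brownian motion conditioned to avoid the origin. Take $\Y=-\log\phi$ and $\Z(t,s,x)=\partial_x\Y(s,x)$. Then $\hX$ is the diffusion in \eqref{eq:model}, and $m'(t)=-\mu(t,\hX_t)$.

Let $\Gamma$ be smooth, even, convex and positive, with $\Gamma(z)=|z|$ for $|z|\ge1$. Let $\chi$ be smooth and nondecreasing, equal to $0$ on $(-\infty,\frac12]$ and to $1$ on $[1,\infty)$. For $\eta,\nu\in(0,\frac12)$, put $\tau=1-t$ and
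\[
\psi(t,x)=\operatorname{erf}\big(x/\sqrt{2\tau}\big),\qquad\phi=\big(\eta\,\Gamma(\psi/\eta)\big)^{\chi(\tau/\nu)},
\]
with $\phi=1$ at $t=1$. The pair is admissible and $\hY_0$ has the stated value.

Consider first $\tau\ge\nu$. Since $\partial_t\psi+\frac12\partial_x^2\psi=0$, we have $0\le\mu\le C\eta^{-2}\tau^{-1}$. Moreover, $\mu$ vanishes unless $\phi\le\eta$ and $|x|\le\sqrt\tau$. Let $I_j$ be the set of times with $\tau\ge\nu$ and $2^{-j-1}<\tau\le2^{-j}$. Along any path, $\int_{I_j}\mu\exp(-\int_0^t\mu)\dd t\le1$. Thus \eqref{eq:girs} gives
\[
\E\int_{I_j}\mu\dd t\le C\eta\,\P\big(|1+W_t|\le2^{-j/2}\text{ for some }t\in I_j\big)\le C\eta\,2^{-j/2}.
\]
It follows that
\[
\E\int_0^{1-\nu}\mu^p\dd t\le C\eta^{3-2p}\sum_{j\ge0}2^{j(p-3/2)}\le C_p\,\eta^{3-2p}.
\]

For $\tau\le\nu$, note that $\log(\eta\Gamma(\psi/\eta))$ is a Schwartz function of $x/\sqrt\tau$. Hence $|\mu|\le C_\eta\nu^{-1}(1+x^2/\nu)^{-1}$. By \eqref{eq:girs}, the density of $\hX_t$ is at most $C_\eta$ at these times. Therefore $\E\int_{1-\nu}^1|\mu|^p\dd t\le C_\eta\nu^{3/2-p}$. Let $\nu\to0$ and then $\eta\to0$.
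\end{proof}

We do not know whether the exponents $p\in[3/2,2)$ give a reliable loss.

\subsection{Comparison with existing work}
The closest earlier work on the failure is \cite{AAO,AAO2}. Theorem~\ref{thm:spurious} shows that it can occur with exact expectations and without time discretization. The avoiding feedbacks approximate Doob transforms and are related to the state-constrained solutions of Lasry and Lions \cite{LL}. The appearance of a potential from many small obstacles is familiar from homogenization \cite{CM}. The interpretation of the deep BSDE mismatch as a log-likelihood ratio is developed in \cite{NR1}.

When neither the data nor $\Z$ depend on the evaluation time, $\Loss_1$ is the squared HJB residual along the simulated paths. Residual losses, and their discrete analogues, have been used for training before \cite{NR2,LVR,FG}. Differentiation in the evaluation time is also an established tool for BSVIEs \cite{HP}. Lemma~\ref{lem:ibp} combines two known ingredients: the Fisher information bound \eqref{eq:fisher}, which goes back to F\"ollmer \cite{Fo} (see also \cite{BRS}), and Wang's integration by parts formula \cite{Wang}. To our knowledge, the new point is that such a loss controls the error uniformly over all admissible approximations, although they determine the sampling law. This appears to be new for classical control problems as well.

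Theorem~\ref{thm:main} does not account for time discretization, Monte Carlo error or the optimizer, and evaluating $\Loss_1$ requires the Laplacian of $\Y$. The theorem does not cover singular $B$, or linear-quadratic problems with non-exponential discounting, for which $\Theta$ is generally unbounded.

\appendix
\section{Proof of Lemma~\ref{lem:profile}}\label{app}
Let $\eta,\nu\in(0,\frac12)$ and let $\Lambda$ be large. Constants $C$ are absolute, and $C_\eta$ depends only on $\eta$. Let $j\ge0$ be smooth and $1$-periodic, supported within distance $\eta$ of the integers, with $\int_0^1j=1$. Define
\[
\Psi(\theta,y)=1-(1-\eta)\int_0^{\theta/(1-\eta)}j(y-z)\dd z.
\]
This function is smooth, takes values in $[\eta,1]$ and has mean $1-\theta$ over a period. Outside a set of measure $4\eta$ in each period, it equals $\eta$ or $1$. Hence
\begin{equation}\label{eq:small}
\int_0^1\Psi\log^2\Psi\dd y\le\eta\log^2\eta+4\eta.
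\end{equation}
Let $P_\tau$ be the semigroup generated by $\frac12\partial_y^2$, and let $\chi$ be as in the proof of Theorem~\ref{thm:p}. For $\tau\le0$, put
\[
\phi_0=1-\theta+\chi(\tau+\Lambda)\big(P_{-\tau}\Psi-1+\theta\big),\qquad\phi=\phi_0^{\,\chi(-\tau/\nu)},
\]
and set $\phi=1$ for $\tau>0$. Then $\phi$ is smooth, takes values in $[\eta,1]$, and has the required values for $\tau\le-\Lambda$ and $\tau\ge0$.

On $[-\Lambda,1-\Lambda]$ we have $|P_{-\tau}\Psi-1+\theta|\le C\mathrm e^{-\Lambda}$, and therefore $|\mu|\le C\mathrm e^{-\Lambda}$. On $[1-\Lambda,-\nu]$ we have $\mu=0$. By \eqref{eq:girs}, the density of $y_{-\nu}$ modulo $1$ is thus at most $CP_\nu\Psi\le C\Psi+C_\eta\nu$.

On $[-\nu,0]$, the first and second derivatives of $\log\phi_0$ are bounded by $C_\eta$. So $|\mu|\le\nu^{-1}\chi'(-\tau/\nu)|\log\phi_0|+C_\eta$, and
\[
\int_{-\nu}^0|\mu|\dd\tau\le|\log\Psi(\theta,y_{-\nu})|+C_\eta\Big(\nu+\sup_{-\nu\le\tau\le0}|y_\tau-y_{-\nu}|\Big).
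\]
The drift on this interval is bounded by $C_\eta$, so the supremum has second moment at most $C_\eta\nu$. Combining these bounds with \eqref{eq:small} gives
\[
\E\Big[\Big(\int_{-\Lambda}^0|\mu|\dd\tau\Big)^2\Big]\le C\mathrm e^{-2\Lambda}+C\big(\eta\log^2\eta+\eta\big)+C_\eta\nu,
\]
uniformly in $\theta$ and in the starting point. Choose $\Lambda$ large, then $\eta$ small, and finally $\nu$ small. \qed

\end{document}
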